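\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Which Structural Impulse Responses Can Be Learned When the Covariance Varies Arbitrarily?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which orthogonal impulse response functions (OIRF) of a Gaussian vector autoregression can be summarized over a period when the error covariance may change freely from date to date. The answer is a classification of the identification schemes, within infinite-dimensional classes that contain short-run restrictions, long-run restrictions and variance maximization. A positively weighted average of the OIRF can be consistently estimated if and only if the shock is recursive. Equal weights are possible if and only if the shock is ordered first. For schemes whose impact direction has at least two degrees of freedom, the signs of the responses can be learned at a polynomial rate, by any method, if and only if the shock is of the max-share type, possibly subject to zero restrictions. The negative results hold in arbitrarily small sets of covariances. For Cholesky shocks we give an estimator that attains the parametric rate up to logarithms, even when the autoregressive coefficients also change at every date.
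\end{abstract}

\section{Introduction}

Impulse responses are often reported period by period, for instance before and after a crisis, although the error covariance keeps moving inside each period. Patilea and Ra\"{\i}ssi (2020) observed that a vector autoregression (VAR) fitted to such a period does not estimate the average of the orthogonal impulse response functions (OIRF). The reason is that the Cholesky factor of an average covariance differs from the average of the Cholesky factors. They proposed to estimate the latter by smoothing in time, under a piecewise Lipschitz condition on the covariance. Other approaches also require neighbouring dates to be alike. See Primiceri (2005), Giraitis, Kapetanios and Yates (2018) and, for integrated functions of a covariance matrix, Jacod and Rosenbaum (2013). Such conditions are hardest to defend in the turbulent periods that motivate the exercise.

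We show that the identification scheme decides whether these conditions can be dropped, and we list the schemes for which they can. Call a shock \emph{recursive} if it is a Cholesky shock in some fixed basis of the variables. Call it \emph{quadratic} if its impact vector is a critical point of a fixed quadratic form under fixed linear restrictions, as in max-share identification. Under invariance conditions described in Section \ref{schemes}, the following holds for unrestricted covariance paths.
\begin{enumerate}
\item With three or more variables, the VAR fitted to the period is free of sign reversals if and only if the shock is recursive and ordered first or last (Proposition \ref{pooled}).
\item The equally weighted average OIRF is estimable if and only if the shock is recursive and ordered first (Theorem \ref{averages}(i)).
\item Some positively weighted average OIRF is estimable if and only if the shock is recursive (Theorem \ref{averages}(ii)).
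\item If the impact direction has at least two degrees of freedom, the signs of the responses can be learned locally at a polynomial rate if and only if the shock is quadratic (Theorem \ref{signs}).
\end{enumerate}
The last statement covers all statistical procedures, whether or not they are based on averages. The candidate schemes depend on arbitrary analytic functions, while the ones that survive form finite-dimensional families already used in applied work.

The closest literature asks whether a given estimator recovers a convex average of heterogeneous effects. Rambachan and Shephard (2021) and Koles\'ar and Plagborg-M{\o}ller (2025) show that projections on an observed shock do. This is the counterpart of the positive statements above for a shock ordered first. The latter paper notes that, under recursive identification, positive weights need an additional condition on the controls (see also Goldsmith-Pinkham, Hull and Koles\'ar (2024)). It gives negative results for identification through heteroscedasticity or non-Gaussianity, and leaves aside non-recursive short-run restrictions and long-run restrictions. Those papers allow nonlinear effects. We keep the model linear and Gaussian at each date, and let both the scheme and the estimator vary.

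Our starting point is that differential equations satisfied by a kernel in its parameter prevent the identification of a mixing distribution. This principle, and the perturbation that opens the proof of Theorem \ref{averages}, can be found in Le, Bariletto, Rinaldo and Ho (2026). The main work here is to find all the schemes compatible with the equations of the Gaussian kernel. We also use moment matching by duality and Hermite expansions, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The estimator of Section \ref{estimator} combines the Fourier kernel (Davis (1975)) with conditioning on regressors close to zero, a device familiar from random coefficient models (Graham and Powell (2012)).

\subsection{A trivariate example}

Let $u_t=H_t\epsilon_t$, with $\epsilon_t$ standard Gaussian. Suppose that $H_t$ equals $H^+$ at half of the dates and $H^-$ at the others, where
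$$
H^{\pm}=\begin{pmatrix}1&0&0\\ \pm1&1&0\\ \mp2&1&1\end{pmatrix},
\qquad\text{so that}\qquad
\frac1T\sum_{t=1}^TH_tH_t'=\begin{pmatrix}1&0&0\\0&2&-1\\0&-1&6\end{pmatrix}.
$$
The impact of the second shock is $(0,1,1)'$ at every date. The Cholesky factor of the average covariance has second column $(0,\sqrt2,-1/\sqrt2)'$. The usual method thus gives the wrong sign to a response that never changed. If the two regimes alternate quickly, smoothing in time makes the same mistake.

There is nevertheless a remedy. Conditionally on $u_{1,t}=0$, we have $u_{2,t}=\epsilon_{2,t}$ and $u_{3,t}=\epsilon_{2,t}+\epsilon_{3,t}$ in both regimes. The right answer is found by selecting the dates at which the first innovation is small, wherever they fall in the period. Our results say when a remedy of any kind exists.

Section \ref{model} introduces the schemes and the summaries of their OIRF. Section \ref{results} contains the classification theorems and the estimator. Section \ref{illustr} applies them to common schemes. The formal assumptions and all the proofs are in the Appendix.

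\section{Time-varying structural impulse response functions}\label{model}

Let $X_t\in\R^d$, $d\ge2$, follow the model
\begin{equation}\label{var}
X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+u_t ,
\end{equation}
where the $u_t$ are independent $\mathcal N(0,\Sigma_t)$ vectors. The period of interest is $t=1,\dots,T$, and no relation between the deterministic matrices $\Sigma_1,\dots,\Sigma_T$ is assumed. Let $\Phi_i$ denote the moving average matrices of \eqref{var}, with $\Phi_0=I_d$.

Except in Section \ref{estimator}, the autoregressive matrices are treated as known, so that the $u_t$ are observed. The negative results then hold a fortiori when these matrices are unknown, or when the shocks have an unknown law that may be Gaussian. The positive results do use Gaussianity.

\subsection{Identification schemes}\label{schemes}

Let $\Omega$ be a connected open set of positive definite matrices. A \emph{ball} means a closed ball of positive radius contained in $\Omega$. A \emph{scheme} is a real analytic map $b:\Omega\to\R^d$ such that $b(\Sigma)'\Sigma^{-1}b(\Sigma)=1$. Put $a(\Sigma)=\Sigma^{-1}b(\Sigma)$. Then $a(\Sigma_t)'u_t$ is a shock with unit variance, $b(\Sigma_t)$ is its impact, and its OIRF at date $t$ is
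$$
\theta_t(i)=\Phi_i\,b(\Sigma_t),\qquad i\ge0 .
$$
Each component of $\theta_t(i)$ has the form $c'b(\Sigma_t)$ with $c\in\R^d$ fixed. We call any such linear combination a \emph{response}, and state the results for $b$. The \emph{rank} of the scheme is the largest rank of the differential of $\Sigma\mapsto b/|b|$.

Assumption \textbf{A1} in Section \ref{assump} has three increasingly strong versions. They require the direction of $b$ to be unaffected by
\begin{enumerate}
\item[(a)] a common rescaling of all the shocks;
\item[(b)] in addition, a rescaling of the identified shock alone;
\item[(c)] in addition, a change in the covariance of the remaining shocks among themselves.
\end{enumerate}
Version (b) holds for every shock of a system locally identified by zero restrictions on responses or on structural coefficients, as in Rubio-Ram\'{\i}rez, Waggoner and Zha (2010). Version (c) holds when the shock is identified by scale-free restrictions, linear or not, on its own responses and its own equation.

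A scheme is \emph{recursive in position $j$} if, for some fixed invertible matrix $G$, the vector $Gb(\Sigma)$ is the $j$th column of the lower triangular Cholesky factor $H$ of $G\Sigma G'$. Its rank is $d-j$. Position 1 means that $a$ has a fixed direction, and position $d$ that $b$ has a fixed direction.

A scheme is \emph{quadratic} if there are a subspace $V\subset\R^d$ and a symmetric matrix $S$ such that, throughout $\Omega$,
\begin{equation}\label{quad}
b\in V,\qquad Sb-\lambda\Sigma^{-1}b\perp V,\qquad \lambda:=b'Sb\ne0 .
\end{equation}
These are the first order conditions for maximizing $b'Sb$ over the impact vectors of unit variance shocks that lie in $V$. The recursive schemes are the quadratic ones for which $S$ has rank one on $V$. To see this, choose coordinates in which $V=\{b_1=\dots=b_{j-1}=0\}$ and $b'Sb=\pm b_j^2$ on $V$. Then \eqref{quad} says that $b\in V$ and $a_{j+1}=\dots=a_d=0$, which determines the $j$th Cholesky column up to sign.

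\subsection{Approximated OIRF}

A VAR fitted to the whole period targets $\Phi_ib(\bar\Sigma)$, where $\bar\Sigma=T^{-1}\sum_t\Sigma_t$. Following Patilea and Ra\"{\i}ssi (2020), we call this the approximated OIRF. It \emph{respects signs} on a ball if, for all $c$, all $T$ and all paths in the ball, the inequalities $c'b(\Sigma_t)>0$, $1\le t\le T$, imply $c'b(\bar\Sigma)\ge0$.

\begin{proposition}\label{pooled}
Let $d\ge3$ and let Assumption \textbf{A1}(c) hold. The approximated OIRF respects signs on some ball if and only if the scheme is recursive in position $1$ or $d$. It then does so on every ball.
\end{proposition}

\subsection{Averaged OIRF}

For a positive $C^\infty$ weight function $w$, define
$$
\bar b_w=\frac{\sum_{t=1}^Tw(\Sigma_t)\,b(\Sigma_t)}{\sum_{t=1}^Tw(\Sigma_t)} .
$$
The averaged OIRF is $\Phi_i\bar b_w$. The choice $w=1$ with a Cholesky shock gives the discrete version of the summary of Patilea and Ra\"{\i}ssi (2020). We say that $\bar b_w$ is \emph{estimable} on a compact set $\cB\subset\Omega$ if there are estimators $\widehat b_T$ such that, for every $\varepsilon>0$,
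$$
\sup_{\Sigma_1,\dots,\Sigma_T\in\cB}\mathbb P\big(|\widehat b_T-\bar b_w|>\varepsilon\big)\to0 .
$$

\subsection{Signs of the responses}

A weaker demand is to find the sign of a response when this sign is the same at all dates. For $c\in\R^d$ and $\kappa>0$, let $\sup_\pm$ denote the supremum over the paths in $\cB$ such that $\pm c'b(\Sigma_t)\ge T^{-\kappa}$ for every $t$. A supremum over the empty set is zero. Define
$$
\mathcal R_T(c,\kappa,\cB)=\inf_{\widehat s}\Big\{\sup\nolimits_+\mathbb P(\widehat s\ne1)+\sup\nolimits_-\mathbb P(\widehat s\ne-1)\Big\},
$$
where $\widehat s$ ranges over all decision rules with values in $\{-1,1\}$. Tossing a coin shows that $\mathcal R_T\le1$. Suppose that some summary always lies between the smallest and the largest value of the response, as a median or a convex average does. If it can be estimated uniformly at a polynomial rate, then $\mathcal R_T\to0$ for some $\kappa>0$.

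\section{OIRF estimates when the covariance path is unrestricted}\label{results}

\subsection{Schemes with an estimable averaged OIRF}

\begin{theorem}\label{averages}
Let Assumption \textbf{A0} hold.
\begin{enumerate}
\item[(i)] Under \textbf{A1}(a), the equally weighted average $T^{-1}\sum_tb(\Sigma_t)$ is estimable on some ball if and only if the scheme is recursive in position $1$.
\item[(ii)] Under \textbf{A1}(b), there exist a weight $w$ and a ball on which $\bar b_w$ is estimable if and only if the scheme is recursive.
\item[(iii)] For a scheme that is recursive in position $j$, the weight
$$
w_0=(H_{11}\cdots H_{j-1,j-1})^{-1}
$$
gives an average that is estimable on every compact subset of $\Omega$. If $j<d$ and $\bar b_w$ is estimable on a ball, then $w/w_0$ is locally a function of $H_{jj}$ in the interior of that ball.
\end{enumerate}
\end{theorem}

Hence, for $1<j<d$, the dates at which the earlier shocks are volatile must be discounted, and the form of the discount is forced. The theorem does not conflict with consistency results for a fixed piecewise Lipschitz covariance function. Since every finite path comes from such a function, it shows that this consistency cannot be uniform for a shock that is not ordered first.

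\subsection{An estimator for recursive shocks}\label{estimator}

For Cholesky shocks the positive result holds in a much larger model. Let
\begin{equation}\label{tvvar}
X_t=A_{1,t}X_{t-1}+\dots+A_{p,t}X_{t-p}+H_t\epsilon_t ,
\end{equation}
where $H_t$ is lower triangular with positive diagonal. All the matrices are unknown and may change at every date, subject only to the bounds in Assumption \textbf{A2}. Fix a shock $j$ and a horizon $i$, and suppose that $X_{1-p},\dots,X_{T+i}$ are observed. The OIRF is $\theta_t(i)=E(X_{t+i}\epsilon_{j,t})$. Define
$$
Z_t=(X_{t-1}',\dots,X_{t-p}',X_{1,t},\dots,X_{j-1,t})'\in\R^k,\qquad k=dp+j-1,
$$
and $w_t=\{\det\Var(Z_t)\}^{-1/2}$. With $K_h(z)=\prod_{l=1}^k\sin(z_l/h)/(\pi z_l)$, the estimator is
$$
\widehat\theta(i)=\sqrt{\frac\pi2}\;\frac{\sum_{t=1}^TK_h(Z_t)\sign(X_{j,t})X_{t+i}}{\sum_{t=1}^TK_h(Z_t)} .
$$
When $k=0$ we set $K_h=1$ and $w_t=1$.

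\begin{proposition}\label{rate}
Let $h^2\log T\to0$ and $Th^k\to\infty$. Then, uniformly over the models \eqref{tvvar} that satisfy Assumption \textbf{A2} with given constants,
$$
\widehat\theta(i)-\frac{\sum_{t=1}^Tw_t\theta_t(i)}{\sum_{t=1}^Tw_t}=O_{\mathbb P}\big((Th^k)^{-1/2}\big).
$$
\end{proposition}

The choice $h=1/\log T$ gives the rate $T^{-1/2}(\log T)^{k/2}$. No smoothing in time is involved, and the weights are the same for all variables and horizons. The logarithmic factor grows quickly with $k$, and we make no claim about small samples.

\subsection{Schemes whose responses can be signed}

For a quadratic scheme, let the columns of $U$ be a basis of $V$. Let $\lambda,\lambda_2,\dots,\lambda_{\dim V}$ be the eigenvalues of $U'SU$ relative to $U'\Sigma^{-1}U$, with $\lambda$ as in \eqref{quad}. We show in the Appendix that $\lambda$ is simple. Put
$$
w_*(\Sigma)=\Big|\det\Sigma\;\det(U'\Sigma^{-1}U)\prod_{l\ge2}(1-\lambda_l/\lambda)\Big|^{-1/2}.
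$$

\begin{theorem}\label{signs}
Let Assumptions \textbf{A0} and \textbf{A1}(c) hold.
\begin{enumerate}
\item[(i)] Suppose that the scheme is quadratic. For every $\Sigma_0\in\Omega$ and $0<\kappa<1/2$, there is a ball $\cB$ centered at $\Sigma_0$ on which $T^{-1}\sum_tw_*(\Sigma_t)b(\Sigma_t)$ can be estimated with uniform root mean squared error $o(T^{-\kappa})$. In particular, $\mathcal R_T(c,\kappa,\cB)\to0$ for every $c$.
\item[(ii)] Suppose that the scheme has rank at least two and is not quadratic. For every ball $\cB$ there is a vector $c$ such that $\mathcal R_T(c,\kappa,\cB)\to1$ for every $\kappa>0$.
\end{enumerate}
\end{theorem}

Among schemes of rank at least two there is thus no intermediate case. Either all margins $T^{-\kappa}$ with $\kappa<1/2$ can be detected locally, or some response cannot be signed better than by a coin toss at any polynomial margin. Part (ii) does not classify the schemes of rank one, whereas Theorem \ref{averages} covers all ranks.

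Part (i) also concerns magnitudes. If a reference response $c_0'b$ is positive on $\cB$, the ratio $\sum_tw_*c'b/\sum_tw_*c_0'b$ is a convex average of the relative responses $c'b/c_0'b$, and it is estimable. For a quadratic shock that is not recursive, relative responses can therefore be averaged. By Theorem \ref{averages}(ii), the vector of responses to a one standard deviation shock cannot.

\section{Illustrations}\label{illustr}

\subsection{Cholesky, long-run and max-share shocks}

In the oil and inflation study of Patilea and Ra\"{\i}ssi (2020), the oil shock is ordered first. This is the one position in which their averaged OIRF can be estimated without any regularity in time. For the columns of the symmetric square root of $\Sigma$, Theorem \ref{averages}(i) shows that the equally weighted average is not estimable.

The long-run restrictions of Blanchard and Quah (1989) are recursive, with $G=(I_d-\sum_lA_l)^{-1}$, so that Theorem \ref{averages}(iii) applies.

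The shock that explains the largest share of the forecast error variance of variable $l$ at a fixed horizon (Francis, Owyang, Roush and DiCecio (2014)) is quadratic. Here $S=\sum_i\Phi_i'e_le_l'\Phi_i$, where $e_l$ is the $l$th coordinate vector and the sum runs up to that horizon. A zero impact restriction, in the spirit of Barsky and Sims (2011), amounts to a choice of $V$. Theorem \ref{signs}(i) applies to these shocks.

\subsection{Non-recursive zero restrictions}

Consider a shock locally identified by linear restrictions $b\in V$ and $a\in W$, with $\dim V+\dim W=d+1$. The pair of directions of $a$ and $b$ fills an open set of pairs of directions in $W$ and $V$, so the rank is $\dim V-1$. If the scheme is quadratic, the direction of $b$ determines the linear form $a$ on $V$ up to scale. This forces $\dim(W\cap V^\perp)=\dim W-1$, that is $V^\perp\subset W$, and the scheme is then recursive. Hence Theorem \ref{signs}(ii) applies to every non-recursive scheme of this kind with $\dim V\ge3$.

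For example, let $d=4$ and impose $b_1=0$ and $a_1=a_4=0$. The shock is the error of an equation linking variables 2 and 3, with variable 1 as an instrument. The response of variable 4 is a nonvanishing multiple of
$$
\varphi(\Sigma)=\Sigma_{13}\Sigma_{24}-\Sigma_{12}\Sigma_{34}.
$$
Take a point with $\Sigma_{13}\ne0$ and $\Sigma_{12}=\Sigma_{24}=\Sigma_{34}=0$. In the notation of Section \ref{system}, the operator $D=\partial_{12}\partial_{34}-\partial_{14}\partial_{23}$ satisfies $D(\nabla\varphi,\cdot)=0$ and $D\varphi=-1/4$ at that point. This is the obstruction used in the proof of Theorem \ref{signs}(ii). The conclusion therefore holds for the impact response of variable 4 itself, on every ball centered at that point.

\section{Appendix}

\subsection{The differential equations of the Gaussian kernel}\label{system}

For a function $f$ of a symmetric matrix, let $\partial_\Delta f$ be its derivative in the direction $\Delta$. Write $\partial_{ij}$ for the direction $(e_ie_j'+e_je_i')/2$, and $\nabla f=(\partial_{ij}f)$, so that $\partial_\Delta f=\tr(\Delta\nabla f)$. Let $\cD$ be the linear span of the operators
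$$
\partial_{ij}\partial_{kl}-\partial_{ik}\partial_{jl}.
$$
We write $f\in\cH$ if $Df=0$ for all $D\in\cD$, componentwise for vectors. Equivalently, $\partial_{ij}\partial_{kl}f$ is symmetric in its four indices. The Taylor polynomials of a function in $\cH$ belong to $\cH$. The $\mathcal N(0,\Sigma)$ density $p_\Sigma(u)$ satisfies $2\partial_{ij}p_\Sigma=\partial^2p_\Sigma/\partial u_i\partial u_j$, and so $\Sigma\mapsto p_\Sigma(u)$ belongs to $\cH$ for each $u$.

Each $D\in\cD$ defines a symmetric bilinear form on symmetric matrices through
$$
D(fg)=f\,Dg+g\,Df+2D(\nabla f,\nabla g).
$$
For the generators of $\cD$, the values $D(M,M)$ are the $2\times2$ minors of $M$.

A change of variables $u\mapsto Gu$ sends $(\Sigma,a,b)$ to $(G\Sigma G',G'^{-1}a,Gb)$. It preserves $\cD$, the assumptions on the scheme, and the classes of recursive and quadratic schemes. Put $n=d-1$. Coordinates numbered $0,1,\dots,n$ are \emph{adapted} to $\Sigma_0$ if $\Sigma_0=I_d$ and $a(\Sigma_0)=b(\Sigma_0)=e_0$. Such coordinates always exist. In them we write
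$$
\Sigma=I_d+\Delta,\qquad \Delta=\begin{pmatrix}x&v'\\v&Y\end{pmatrix},\qquad
\alpha=\frac{(a_1,\dots,a_n)'}{a_0},\qquad \beta=\frac{(b_1,\dots,b_n)'}{b_0}.
$$
Thus $(\alpha,\beta)$ is a chart for the pair of directions $([a],[b])$.

A scheme that is recursive on an open subset of $\Omega$ is recursive on $\Omega$, by analyticity. The same holds for quadratic schemes. Indeed, the first two conditions in \eqref{quad} are analytic identities. Moreover $U'SU$ has a fixed rank, so its nonzero eigenvalues relative to $U'\Sigma^{-1}U$ are locally bounded away from zero. Hence $\{\lambda\ne0\}$ is both open and closed.

\subsection{Assumptions}\label{assump}

\textbf{Assumption A0:} The observations are independent vectors $u_t\sim\mathcal N(0,\Sigma_t)$, $1\le t\le T$, with deterministic $\Sigma_t\in\Omega$.

\medskip\noindent
\textbf{Assumption A1:} At every $\Sigma\in\Omega$, the vector $\partial_\Delta b$ is a multiple of $b$

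(a) for $\Delta=\Sigma$;

(b) for $\Delta=\Sigma$ and $\Delta=bb'$;

(c) for every symmetric $\Delta$ such that $\Delta a$ is a multiple of $b$.

\medskip
Since $\partial_\Delta b=\Delta a+\Sigma\partial_\Delta a$, each version is equivalent to requiring $\partial_\Delta a\in\R a$ for the same $\Delta$. Version (b) holds for a locally unique solution of zero restrictions, because rescaling columns of the impact matrix preserves such restrictions. For version (c), suppose that $(a,b)$ is the locally unique solution of restrictions that are invariant to separate positive rescalings of $a$ and $b$. If $\Delta a=\mu b$, the pair $(a/\sqrt{1+t\mu},\,b\sqrt{1+t\mu})$ solves them at $\Sigma+t\Delta$, and (c) follows.

\medskip\noindent
\textbf{Assumption A2:} In \eqref{tvvar}, the $\epsilon_t$, $t\in\mathbb Z$, are iid $\mathcal N(0,I_d)$ and the coefficients are deterministic. There are constants $C_0$ and $\varrho\in(0,1)$ such that the eigenvalues of $H_tH_t'$ lie in $[1/C_0,C_0]$, and the companion matrices satisfy $\|\mathbb A_t\cdots\mathbb A_{t-m+1}\|\le C_0\varrho^m$ for all $t$ and $m\ge1$. The process $(X_t)$ is the causal solution.

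\subsection{Proofs}

The letter $C$ stands for a positive constant whose value may change. We start with two lemmas. The first gives the second order expansion of a scheme, and the second is the rigidity property behind both theorems.

\begin{lemma}\label{local}
Assume \textbf{A1}(c), and use coordinates adapted to $\Sigma_0$.
\begin{enumerate}
\item[(i)] Near $\Sigma_0$, the map $\Sigma\mapsto([a],[b])$ is a submersion onto an $n$-dimensional analytic submanifold $N$, and it is constant on $\{v=0\}$. The vector $\zeta=\beta-\alpha$ is a local coordinate on $N$. There are matrices $P,Q$ with $P+Q=I_n$ and a homogeneous quadratic map $\eta:\R^n\to\R^n$ such that, on $N$,
$$
\alpha=-Q\zeta+\eta(\zeta)+O(|\zeta|^3),\qquad\beta=P\zeta+\eta(\zeta)+O(|\zeta|^3).
$$
As a function of $\Delta$,
\begin{equation}\label{jet}
\beta=Pv-xP^2v-PYQv+\eta(v)+O(\|\Delta\|^3).
\end{equation}
\item[(ii)] Let $c\in\R^n$ and $\ell=P'c$. Let $\rho=1+r_0x+r'v+\tr(LY)+O(\|\Delta\|^2)$ be smooth, with $L$ symmetric. If $D(\rho\,c'\beta)=0$ at $\Sigma_0$ for all $D\in\cD$, then for all $y,v\in\R^n$,
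\begin{gather}
c'\eta(v)=-(r'v)(\ell'v),\label{J1}\\
(2L+Q)\{(\ell'v)y-(\ell'y)v\}=\omega(y,v)\,\ell,\label{J2}
\end{gather}
where $\omega(y,v)=y'(Q-Q')v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \textbf{A1}(c) and the identity $\partial_\Delta b=\Delta a+\Sigma\partial_\Delta a$, the kernel of the differential is $\{\Delta:\Delta a\in\R b\}$. It has codimension $n$, so the constant rank theorem applies. The fibre through $\Sigma_0$ lies in $\{v=0\}$ and has the same dimension, so it is open in that space.

The relation $\Sigma a=b$ reads $v+\alpha+Y\alpha=(1+x+v'\alpha)\beta$, that is,
$$
\zeta=v-x\beta+Y\alpha-(v'\alpha)\beta .
$$
Hence $\zeta=v+O(\|\Delta\|^2)$ is a coordinate on $N$, and $P,Q,\eta$ are defined by Taylor's formula. Substitution gives $\zeta=v-xPv-YQv+O(\|\Delta\|^3)$, and \eqref{jet} follows.

(ii) The quadratic part of $\rho\,c'\beta$ is
$$
x\,\ell'(r_0v-Pv)+\{(\ell'v)\tr(LY)-\ell'YQv\}+\{c'\eta(v)+(r'v)(\ell'v)\}.
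$$
It has no term in $xY$. The equations $\partial_{0i}\partial_{0j}=\partial_{00}\partial_{ij}$, $i,j\ge1$, therefore force the last bracket to vanish, which is \eqref{J1}. The equations $\partial_{0i}\partial_{jk}=\partial_{0j}\partial_{ik}$ say that the middle bracket, evaluated at $Y=yz'+zy'$, is symmetric in $v$ and $y$. Its value is
$$
2(\ell'v)\,z'Ly-(\ell'y)\,z'Qv-(\ell'z)\,y'Qv .
$$
Since $z$ is arbitrary, this symmetry is \eqref{J2}.
\end{proof}

Call $\Sigma_0$ \emph{unobstructed} if, for every response $\varphi=c'b$ with $\varphi(\Sigma_0)=0$ and $\nabla\varphi(\Sigma_0)\ne0$, there is a smooth $\rho$ such that $\rho(\Sigma_0)=1$ and $D(\rho\varphi)(\Sigma_0)=0$ for all $D\in\cD$. In adapted coordinates these responses are the functions $b_0\,c'\beta$ with $c\in\R^n$ and $P'c\ne0$. At an unobstructed point, \eqref{J1} and \eqref{J2} thus hold for each such $c$, with $r$ and $L$ depending on $c$.

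\begin{lemma}\label{rigid}
Assume \textbf{A1}(c). Suppose that all the points of a neighbourhood of $\Sigma_0$ are unobstructed and satisfy $\rank P\ge2$. Then, in coordinates adapted to $\Sigma_0$, the matrices $P$ and $Q$ are symmetric, and the scheme is quadratic with
$$
V=\R\times\operatorname{range}P,\qquad S=\diag(1,-QP^+).
$$
Here $P^+$ is the Moore--Penrose inverse.
\end{lemma}

\begin{proof}
Let $\cT=\{(-Qv,Pv):v\in\R^n\}$ be the tangent space of $N$ at the origin of the chart.

\emph{Step 1: $\eta=0$.} Fix $v$. Since $\rank P\ge2$, the vectors $c\perp Pv$ with $P'c\ne0$ span $(Pv)^\perp$. By \eqref{J1}, $\eta(v)\in\R Pv$. A curve in $N$ through the origin with velocity $(\dot\alpha,\dot\beta)=(-Qv,Pv)$ has acceleration $2(\eta(v),\eta(v))$ modulo $\cT$. Hence
$$
(\ddot\alpha,\ddot\beta)\in\cT+\R(\dot\beta,\dot\beta).
$$
The matrices $\diag(1,\Gamma)$, with $\Gamma$ close to $I_n$, give the same point of $N$. Coordinates adapted to such a matrix replace $(\alpha,\beta)$ by $(\Gamma^{1/2}\alpha,\Gamma^{-1/2}\beta)$. Applying the last display there and transforming back, we obtain
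\begin{equation}\label{accel}
(\ddot\alpha,\ddot\beta)\in\cT+\R(\Gamma^{-1}\dot\beta,\dot\beta)\qquad\text{for all $\Gamma$ close to $I_n$.}
\end{equation}
Suppose that $\dot\beta\ne0$ and $(\ddot\alpha,\ddot\beta)\notin\cT$. By \eqref{accel}, the classes of the vectors $(\Gamma^{-1}\dot\beta,\dot\beta)$ in $\R^{2n}/\cT$ all lie on one line. But $\Gamma^{-1}\dot\beta$ fills an open subset of $\R^n$, and the image of $\R^n\times\{0\}$ in this quotient has dimension $n-\dim\ker P\ge2$. This is a contradiction. Thus $(\eta(v),\eta(v))\in\cT$ whenever $Pv\ne0$. The $\zeta$ coordinate of this vector is zero, so $\eta(v)=0$. By continuity $\eta=0$. The same holds at every nearby point of $N$, in a chart adapted to that point.

\emph{Step 2: near the origin, $N$ coincides with $\cT$.} Identify $([a],[b])$ with the projector $\Pi=ba'/(a'b)$. Give the manifold of rank one projectors the nondegenerate metric $\tr(d\Pi\,d\Pi)$, which is invariant under conjugation. At $\Pi_0=e_0e_0'$, the tangent matrices are block off-diagonal and the normal ones are block diagonal. For a curve through $\Pi_0$, the off-diagonal blocks of $\ddot\Pi$ are $\ddot\alpha'$ and $\ddot\beta$, so its covariant acceleration is $(\ddot\alpha,\ddot\beta)$.

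By Step 1, the covariant acceleration of every curve in $N$ is tangent to $N$. The geodesic equation therefore restricts to a second order differential equation on $N$. By uniqueness of solutions, geodesics tangent to $N$ stay in $N$ for a short time.

The geodesic through $\Pi_0$ with velocity $(\dot\alpha,\dot\beta)$ is
$$
e^{t\Xi}\,\Pi_0\,e^{-t\Xi},\qquad\Xi=\begin{pmatrix}0&-\dot\alpha'\\ \dot\beta&0\end{pmatrix},
$$
because the double commutator $[\Xi,[\Xi,\Pi_0]]$ is block diagonal. In the chart, this curve is $\mu^{-1}\tan(\mu t)\,(\dot\alpha,\dot\beta)$, where $\mu^2=\dot\alpha'\dot\beta$ and the factor is read as $t$ if $\mu=0$. It is a straight line. Thus $N$ contains a neighbourhood of the origin in $\cT$, and both have dimension $n$.

\emph{Step 3: $\omega=0$.} Suppose that $\omega\ne0$, and take $v$ with $\omega(v,\cdot)\ne0$. Choose a small $y$ with $\omega(v,y)\ne0$. By Step 2, the line through $(\alpha,\beta)=(-Qy,Py)$ with velocity $(\dot\alpha,\dot\beta)=(-Qv,Pv)$ lies locally in $N$. In a chart adapted to the point $(\alpha,\beta)$, it takes the form
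$$
\Big(\frac{t\,\tau_1}{1+k_1t},\ \frac{t\,\tau_2}{1+k_2t}\Big),\qquad
k_1=\frac{\dot\alpha'\beta}{1+\alpha'\beta},\quad k_2=\frac{\alpha'\dot\beta}{1+\alpha'\beta},
$$
where $(\tau_1,\tau_2)$ is its velocity in that chart. The acceleration $-2(k_1\tau_1,k_2\tau_2)$ is tangent to $N$ by Step 1. Also $k_1-k_2=\omega(v,y)/(1+\alpha'\beta)\ne0$. Hence $(0,\tau_2)$ is tangent to $N$. Both charts treat $[a]$ and $[b]$ separately, so in the original chart this says $(0,Pv)\in\cT$. Equivalently, $QPv=0$. Such vectors $v$ are dense, so $QP=0$ and $\R^n=\ker P\oplus\ker Q$.

By its definition, $\omega$ vanishes on $\ker Q\times\ker Q$. For $y\in\ker P$ and any $v$, choose $c\perp Pv$ with $\ell=P'c\ne0$. Then $\ell'y=\ell'v=0$, and \eqref{J2} gives $\omega(y,v)=0$. Hence $\omega=0$, a contradiction.

\emph{Step 4.} By Step 3, $Q$ and $P=I_n-Q$ are symmetric and commute. By Step 2, $\alpha=-Q\zeta$ and $\beta=P\zeta$ exactly, for $\Sigma$ near $\Sigma_0$. Thus $b\in V$, and $-QP^+\beta$ is the orthogonal projection of $\alpha$ on the range of $P$. This gives $Sb-(b_0/a_0)a\perp V$. Multiplying by $b'$ shows that $b'Sb=b_0/a_0\ne0$. So \eqref{quad} holds near $\Sigma_0$, and hence on $\Omega$.
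\end{proof}

\begin{proof}[Proof of Proposition \ref{pooled}]
In position 1, a response has the sign of a linear function of $\Sigma$. In position $d$, its sign is constant. Signs are respected in both cases.

Conversely, suppose that signs are respected on a ball. Take an interior point with $P\ne0$, and $c\in\R^n$ with $\ell=P'c\ne0$. Let $\Delta$ satisfy $x=0$ and $\ell'v=0$. By \eqref{jet}, the response $\varphi=b_0c'\beta$ satisfies
$$
\varphi(I_d+t\Delta)=t^2q+O(t^3),\qquad q=c'\eta(v)-\ell'YQv .
$$
Choose $\Delta_1$ with $\partial_{\Delta_1}\varphi=-q/2$. At the two matrices $I_d\pm t\Delta+t^2\Delta_1$, the response is $t^2q/2+O(t^3)$. At their mean it is $-t^2q/2+O(t^3)$. If $q\ne0$, this is a sign reversal for $\varphi$ or $-\varphi$. Hence $q=0$ for all $Y$, and so $Qv=0$ whenever $\ell'v=0$.

If $\rank P=1$, any $v\perp\ell$ then satisfies $v=Pv+Qv=0$, which is impossible since $n\ge2$. So $\rank P\ge2$, and two independent choices of $\ell$ give $Q=0$. Therefore either $P=0$ throughout the interior of the ball, and $b$ has a fixed direction, or $Q=0$ on a nonempty open set, and $a$ has a fixed direction.
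\end{proof}

\begin{proof}[Proof of Theorem \ref{averages}]
All the estimability claims follow from Proposition \ref{rate}, proved independently below, applied with $p=0$ to the series $Gu_t$. In that case $w_t=w_0(\Sigma_t)$. We prove the converse statements. Suppose that $\bar b_w$ is estimable on a ball $\cB$.

\emph{Step 1: $w$ and $wb$ belong to $\cH$ in the interior of $\cB$.} Let $\pi$ be a positive continuous probability density on $\cB$, and put $m(\pi)=\int wb\,\pi/\int w\pi$. Let $\psi$ be smooth with compact support in the interior, and let $D\in\cD$. For small $\varepsilon>0$, the function $\pi_\varepsilon=\pi+\varepsilon D\psi$ is a probability density. Integration by parts gives
$$
\int p_\Sigma(u)\,\pi_\varepsilon(\Sigma)\,d\Sigma=\int p_\Sigma(u)\,\pi(\Sigma)\,d\Sigma .
$$
Draw the $\Sigma_t$ independently from $\pi$, or from $\pi_\varepsilon$. The sample has the same law in both cases. By uniform consistency and the law of large numbers, $\widehat b_T$ converges in probability to both $m(\pi)$ and $m(\pi_\varepsilon)$. These limits are equal, which means that
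$$
\int wb\,D\psi=m(\pi)\int w\,D\psi .
$$
The map $b$ is not constant on $\cB$, since $b'\Sigma^{-1}b=1$. Hence $m(\pi)$ takes more than one value as $\pi$ varies, and both integrals vanish. Another integration by parts gives $Dw=0$ and $D(wb)=0$.

\emph{Step 2: a quadratic identity.} Use coordinates adapted to any interior point. At that point, put $M_k=\nabla a_k$ for $1\le k\le n$, and $W=\nabla\log w$. The function $\sigma=\sqrt{\Sigma_{00}}$ belongs to $\cH$, and $\nabla\sigma=e_0e_0'/2$ there. With $\xi=a-e_0/\sigma$, we have
$$
\sigma-b_0=\frac\sigma2\,\xi'\Sigma\xi .
$$
At $I_d$ the vector $\xi$ vanishes, and differentiating $a'\Sigma a=1$ shows that $\nabla\xi_0=0$. Hence
$$
w\sigma-wb_0=\frac{w(I_d)}2\sum_{k=1}^n\{\tr(M_k\Delta)\}^2+O(\|\Delta\|^3).
$$
Apply $D\in\cD$ at $I_d$. Since $w$, $\sigma$ and $wb_0$ belong to $\cH$, we obtain
\begin{equation}\label{gauss}
\sum_{k=1}^nD(M_k,M_k)=D(W,e_0e_0').
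\end{equation}
This has the form of the Gauss equation of a submanifold. We take its trace, as in the classical proof that a flat minimal submanifold of Euclidean space is affine.

\emph{Step 3: proof of (i).} Here $W=0$, and \textbf{A1}(a) gives $\tr M_k=0$. Take $D=\partial_{ii}\partial_{jj}-\partial_{ij}^2$ in \eqref{gauss} and sum over $0\le i,j\le n$. This gives
$$
\sum_k\{(\tr M_k)^2-\tr(M_k^2)\}=0,
$$
so all the $M_k$ vanish. The point was arbitrary, and hence the direction of $a$ is constant.

\emph{Step 4: reduction of (ii).} Under \textbf{A1}(b), $\tr M_k=0$ and $(M_k)_{00}=0$. The lower right $n\times n$ block of $M_k$ thus has zero trace. Use the same operators as in Step 3, but sum over $1\le i,j\le n$. The right side of \eqref{gauss} is zero for these operators, so these blocks vanish. Thus $\partial_\Delta a\in\R a$ whenever $v=0$, and \textbf{A1}(c) holds in the interior of $\cB$.

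Lemma \ref{local} now applies and gives $(M_k)_{0i}=-Q_{ki}/2$. With $D=\partial_{00}\partial_{ij}-\partial_{0i}\partial_{0j}$, equation \eqref{gauss} becomes
\begin{equation}\label{Wblock}
2W_{ij}=-(Q'Q)_{ij},\qquad1\le i,j\le n .
\end{equation}
The function $\rho=wb_0/w(I_d)$ satisfies the hypothesis of Lemma \ref{local}(ii) for every $c$. In particular, all interior points are unobstructed. Since $\nabla b_0=e_0e_0'/2$, equation \eqref{Wblock} gives $2L=-Q'Q$, and \eqref{J2} becomes
\begin{equation}\label{J3}
P'Q\{(\ell'v)y-(\ell'y)v\}=\omega(y,v)\,\ell\qquad\text{for all }\ell\in\operatorname{range}P'.
\end{equation}
We now work on an open subset where $\rank P$ is constant.

If $\rank P=0$, the direction of $b$ is constant and the scheme is recursive in position $d$.

If $\rank P\ge2$, Lemma \ref{rigid} applies and $\omega=0$. By \eqref{J3}, $PQ$ vanishes on $\ell^\perp$ for two independent vectors $\ell$. So $PQ=0$, and $P$ is an orthogonal projector. The matrix $S$ of Lemma \ref{rigid} is then $e_0e_0'$, and the scheme is recursive.

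\emph{Step 5: rank one, $d=2$.} Here $N$ is a curve along which $[b]$ moves with nonzero speed. Let $s$ be a parameter on it. Let $f(s)$ be a positive multiple of $b$, and let $g(s)$ span $a^\perp$. Rescale $f$ and $g$ so that $\dot f\in\R g$ and $\dot g\in\R f$. After a change of parameter,
$$
\dot f=g,\qquad\dot g=-\nu(s)f,
$$
and $\det(f,g)$ is constant. There are local coordinates $(x,y,s)$, with $x,y>0$, such that
$$
\Sigma=x\,ff'+y\,gg',\qquad b=\sqrt x\,f .
$$
Put $m=x-\nu y$. Then $d\Sigma=ff'\,dx+gg'\,dy+m(fg'+gf')\,ds$, and so $m\ne0$.

The space $\cD$ is spanned by the Laplace--Beltrami operator of the flat metric $\det(d\Sigma)$. This metric is a constant multiple of $dx\,dy-m^2ds^2$. The operator is therefore proportional to
$$
\Box=4\partial_x\partial_y+\frac2m(\partial_y-\nu\partial_x)-\frac1m\partial_s\frac1m\partial_s .
$$
With subscripts denoting partial derivatives, a direct computation gives
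$$
\Box(wb)-b\,\Box w=\Big(\frac{\nu^2y}{m^2}\,w+2w_y\Big)\frac f{\sqrt x}+\Big(\frac{m_s}{m}\,w-2w_s\Big)\frac{\sqrt x\,g}{m^2}.
$$
The left side is zero, so $\chi=\log w$ satisfies
$$
\chi_y=-\frac{\nu^2y}{2m^2},\qquad\chi_s=-\frac{\dot\nu y}{2m}.
$$
The two expressions for $\chi_{ys}$ are $-xy\nu\dot\nu/m^3$ and $-x\dot\nu/(2m^2)$. Their equality means $\dot\nu(x-3\nu y)=0$ on an open set. Hence $\nu$ is constant and $\chi_s=0$.

Suppose that $\nu\ne0$. The equation $\Box w=0$ reads
$$
2m(\chi_{xy}+\chi_x\chi_y)+\chi_y-\nu\chi_x=0,\qquad\text{with}\quad\chi_{xy}=\nu^2y/m^3 .
$$
Solving it gives $\chi_x=3\nu y/(2xm)$, and then $\chi_{xy}=3\nu/(2m^2)$. The two values of $\chi_{xy}$ agree only if $3x=5\nu y$, which cannot hold on an open set. Thus $\nu=0$. Then $g$ is constant, $a$ has a fixed direction, and the scheme is recursive in position 1.

\emph{Step 6: rank one, $d\ge3$.} In adapted coordinates, write $P=z\ell'$. Take $y\perp\ell$ and $\ell'v=1$ in \eqref{J3}. Since $Qy=y$, the left side is $(z'y)\ell$, while $\omega(y,v)=-z'y$. Hence $z'y=0$, and $z$ is a multiple of $\ell$.

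By \eqref{J1} with $c\perp z$, the map $\eta$ takes its values in $\R z$. So does the second order Taylor polynomial \eqref{jet} of $\beta$. The direction $[b]$ thus describes a regular curve in projective space all of whose points are inflection points. Such a curve is part of a line. Hence $b$ stays in a fixed plane $V$, which in adapted coordinates is $\R\times\R z$.

The differential of $\beta$ is $Pv$, a multiple of $(z'v)z$, and the differential of $\Sigma^{-1}$ is $-\Delta$. So $[b]$ is stationary in every direction that leaves the quadratic form $\Sigma^{-1}$ unchanged on $V$. Since $b'\Sigma^{-1}b=1$, the vector $b$ is locally a function of this restricted form.

Now choose fixed coordinates in which $V$ is spanned by the last two basis vectors. The restricted form is the inverse of the $2\times2$ Schur complement $\widetilde\Sigma$ of the leading block of $\Sigma$. Hence $b=(0,\widetilde b(\widetilde\Sigma)')'$, where $\widetilde b$ is a bivariate scheme of rank one satisfying \textbf{A1}(b). Freeze all the entries of $\Sigma$ outside the last $2\times2$ block. That block is then a translate of $\widetilde\Sigma$, so $w$ and $w\widetilde b$ solve the bivariate equation. By Steps 4 and 5, $\widetilde b$ is recursive in position 1. Therefore $b$ is recursive in position $d-1$. This completes (ii).

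\emph{Step 7: uniqueness in (iii).} Both $w$ and $w_0$ satisfy \eqref{Wblock} and \eqref{J1}. If $j<d$, then $P\ne0$, and \eqref{J1} determines $r$. Hence $\nabla\log(w/w_0)$ is a multiple of $e_0e_0'$ in adapted coordinates, that is, of $aa'$. On the other hand, $H_{jj}^2$ is the residual variance of a regression whose standardized residual is $a'u$. This gives $\nabla\log H_{jj}^2=aa'$. So $w/w_0$ is locally constant on the level sets of $H_{jj}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
Let $\mathbf X_t=(X_{t-p}',\dots,X_{t+i}')'$. By \textbf{A2}, $\|\Cov(\mathbf X_s,\mathbf X_t)\|\le C\varrho^{|t-s|}$. Given the past before $t-p$, the vector $\mathbf X_t$ is an affine function of $(\epsilon_{t-p},\dots,\epsilon_{t+i})$ whose linear part has a bounded inverse. Hence the eigenvalues of $\Var(\mathbf X_t)$ are at least $1/C$. All the constants are uniform over the model.

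Put $Y_t=\sqrt{\pi/2}\,\sign(X_{j,t})X_{t+i}$. Let $m_t(z)$ be $E(Y_t\mid Z_t=z)$ multiplied by the density of $Z_t$ at $z$. This function is continuous and integrable. The shock $\epsilon_{j,t}$ is independent of $Z_t$. Up to linear functions of $Z_t$, the variable $X_{j,t}$ equals $(H_t)_{jj}\epsilon_{j,t}$, and $E(X_{t+i}\mid Z_t,\epsilon_{j,t})$ equals $\theta_t(i)\epsilon_{j,t}$. Since $E|\epsilon_{j,t}|=\sqrt{2/\pi}$,
$$
m_t(0)=(2\pi)^{-k/2}w_t\theta_t(i).
$$

First consider the bias. Given $X_{j,t}$, the vector $(Z_t,X_{t+i})$ is Gaussian and the variance of $Z_t$ is bounded below. Computing the conditional expectation gives
$$
|E(e^{\mathrm i\xi'Z_t}Y_t)|\le C(1+|\xi|)e^{-|\xi|^2/C}.
$$
Since $K_h(z)=(2\pi)^{-k}\int_{[-1/h,1/h]^k}e^{\mathrm i\xi'z}d\xi$, Fourier inversion yields
$$
E\{K_h(Z_t)Y_t\}-m_t(0)=O(e^{-1/(Ch^2)})=o(T^{-1/2}).
$$

Next consider the variance. The product of $E(|Y_t|^2\mid Z_t=z)$ and the density of $Z_t$ is bounded, and $\int K_h^2=(\pi h)^{-k}$. Hence $E|K_h(Z_t)Y_t|^2\le Ch^{-k}$. For two jointly Gaussian vectors, the correlation between square integrable functions of them is at most the largest correlation between linear functions (Kolmogorov and Rozanov (1960)). For $\mathbf X_s$ and $\mathbf X_t$ the latter is at most $C\varrho^{|t-s|}$. So each component of $T^{-1}\sum_tK_h(Z_t)Y_t$ has variance $O(1/(Th^k))$.

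The same bounds hold with $Y_t$ replaced by 1. Thus $T^{-1}\sum_tK_h(Z_t)$ estimates $(2\pi)^{-k/2}T^{-1}\sum_tw_t$ at the same rate. This quantity is bounded away from zero, and the result follows by taking the ratio.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}(i)]
Put $J=U'\Sigma^{-1}U$, $S_V=U'SU$ and $b=Uy$. Then $S_Vy=\lambda Jy$ and $y'Jy=1$. Suppose that $\lambda$ had another eigenvector $\widetilde y$, with $\widetilde y'Jy=0$. Differentiating the eigenvalue equation and multiplying by $\widetilde y'$ would give $\lambda\widetilde y'\dot Jy=0$ for every symmetric $\dot J$, which is false. So $\lambda$ is simple, and $w_*$ is positive and analytic.

\emph{Step 1: $w_*b\in\cH$.} Fix $c$ with $c'b(\Sigma_0)\ne0$, and put
$$
g_z=\{\det\Sigma\,\det(J-zS_V)\}^{-1/2},\qquad q_z=c'U(J-zS_V)^{-1}U'c .
$$
For small real $z$ and all real $t$,
$$
\int p_\Sigma(U\xi)\exp\big(z\xi'S_V\xi/2+t\,c'U\xi\big)\,d\xi=C\,g_z\exp(t^2q_z/2),
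$$
and this function of $\Sigma$ belongs to $\cH$. For a smooth function $\phi$ of one variable and $D\in\cD$,
$$
\frac{D\{g_z\phi(q_z)\}}{g_z}=\phi(q_z)\frac{Dg_z}{g_z}+\dot\phi(q_z)\{Dq_z+2D(\nabla\log g_z,\nabla q_z)\}+\ddot\phi(q_z)D(\nabla q_z,\nabla q_z).
$$
Varying $t$ shows that the three coefficients vanish. They are rational in $(z,\Sigma)$, so they vanish for complex $z$ too. Hence every local branch of $g_z\sqrt{q_z}$ belongs to $\cH$.

Near $(z,\Sigma)=(1/\lambda(\Sigma_0),\Sigma_0)$, the function $q_z$ is the sum of $(c'b)^2/(1-z\lambda)$ and an analytic function. Also
$$
g_z^{-2}=(1-z\lambda)\det\Sigma\,\det J\prod_{l\ge2}(1-z\lambda_l).
$$
The two square root singularities therefore combine into a simple pole:
$$
g_z\sqrt{q_z}=\frac{R(z,\Sigma)}{1-z\lambda},
$$
where $R$ is analytic and $R(1/\lambda,\Sigma)$ is a fixed nonzero multiple of $w_*c'b$. Integrate against $dz/z$ along a fixed small circle around $1/\lambda(\Sigma_0)$. The result is $-2\pi\mathrm iR(1/\lambda,\Sigma)$, and it belongs to $\cH$ near $\Sigma_0$. The admissible vectors $c$ span $\R^d$, so $w_*b\in\cH$ near $\Sigma_0$.

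\emph{Step 2: estimation.} Take $\Sigma_0=I_d$, and let $F$ be a component of $w_*b$. Write its Taylor series as
$$
F(I_d+\Delta)=\sum_{k\ge0}\langle F_k,\Delta^{\otimes k}\rangle .
$$
Since $F\in\cH$, the tensor $F_k$ is symmetric in all its $2k$ indices. By analyticity, the sum of the absolute values of its entries is at most $C^{k+1}$. Let $\xi\sim\mathcal N(0,I_d)$ be independent of $u\sim\mathcal N(0,I_d+\Delta)$, and define the real polynomial
$$
f_k(u)=\frac{E_\xi\langle F_k,(u+\mathrm i\xi)^{\otimes2k}\rangle}{(2k-1)!!}.
$$
We have $E(u+\mathrm i\xi)(u+\mathrm i\xi)'=\Delta$. In Wick's formula all the $(2k-1)!!$ pairings give the same term, so $Ef_k(u)=\langle F_k,\Delta^{\otimes k}\rangle$. H\"older's inequality and the bound $(4k-1)!!\le C^k\{(2k-1)!!\}^2$ give $Ef_k(u)^2\le C^{k+1}$.

Hence there is $C_1>1$ such that, on a ball of small radius $\delta$, the statistic $T^{-1}\sum_t\sum_{k\le m}f_k(u_t)$ estimates $T^{-1}\sum_tF(\Sigma_t)$ with root mean squared error at most
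$$
C_1^{m+1}T^{-1/2}+C_1(C_1\delta)^{m+1}.
$$
Take $\kappa<\kappa'<1/2$ and $m=\lfloor(1/2-\kappa')\log T/\log C_1\rfloor$. For a small enough fixed $\delta$, both terms are $O(T^{-\kappa'})$. Finally, $w_*$ is bounded below on the ball. The sign of the resulting estimator of $T^{-1}\sum_tw_*c'b$ therefore shows that $\mathcal R_T\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}(ii)]
By analyticity, $\rank P\ge2$ on a dense open subset of $\Omega$. By Lemma \ref{rigid}, the interior of $\cB$ contains an obstructed point $\Sigma_0$. Let $\varphi=c'b$ be a response for which no function $\rho$ exists at this point.

\emph{Step 1: tangential operators.} For $\Sigma$ near $\Sigma_0$ on the hypersurface $\{\varphi=0\}$, put
$$
\cD_\Sigma=\{D\in\cD:\ D(\nabla\varphi(\Sigma),\cdot)=0\}.
$$
By \eqref{jet}, all these gradients have rank two and are indefinite, so they are congruent. Hence $\cD_\Sigma$ has constant dimension and depends continuously on $\Sigma$.

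The obstruction says that the linear form $D\mapsto D\varphi(\Sigma_0)$ is not of the type $D\mapsto D(\nabla\varphi(\Sigma_0),M)$ for a symmetric matrix $M$. The forms of this type are exactly those that vanish on $\cD_{\Sigma_0}$. So some $D\in\cD_{\Sigma_0}$ has $D\varphi(\Sigma_0)\ne0$. We may therefore choose $D_\Sigma\in\cD_\Sigma$ continuously near $\Sigma_0$, with $(D_\Sigma\varphi)(\Sigma)=1$. For every smooth $\rho$,
\begin{equation}\label{tangent}
D_\Sigma(\rho\varphi)(\Sigma)=\rho(\Sigma)\qquad\text{when }\varphi(\Sigma)=0 .
\end{equation}

\emph{Step 2: moment matching.} Fix an integer $m\ge1$, and define
$$
\mathcal K_\pm=\{\Sigma:\ \|\Sigma-\Sigma_0\|\le\delta,\ \pm\varphi(\Sigma)\ge\delta^3\}.
$$
These sets are compact and nonempty for small $\delta$. We claim that, for all small $\delta$, they carry probability measures $\pi_\pm$ that give the same integral to every polynomial in $\cH$ of degree at most $m$.

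Suppose that this fails along a sequence $\delta\to0$. Separation of compact convex sets in finite dimension then gives such a polynomial $F$, depending on $\delta$, with $\pm F>0$ on $\mathcal K_\pm$. Put $F_\delta(\Delta)=F(\Sigma_0+\delta\Delta)$, normalized to have supremum norm one on the unit ball. All the derivatives of $F_\delta$ are then bounded there, uniformly in $\delta$.

The functions $\varphi_\delta(\Delta)=\varphi(\Sigma_0+\delta\Delta)/\delta$ converge, with all their derivatives, to the linear function $\varphi_0(\Delta)=\tr\{\Delta\nabla\varphi(\Sigma_0)\}$. Use as coordinates $s=\varphi_\delta(\Delta)$ and the orthogonal projection $y$ of $\Delta$ on $\ker\varphi_0$. On a fixed small box around the origin, these changes of coordinates and their inverses have uniformly bounded derivatives of each order. Write
$$
F_\delta(s,y)=G_\delta(y)+s\,\rho_\delta(s,y).
$$
Since $F_\delta(\delta^2,y)>0>F_\delta(-\delta^2,y)$, we have $\|G_\delta\|_{C^0}=O(\delta^2)$. The interpolation inequality on a box,
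$$
\|G\|_{C^2}\le C\,\|G\|_{C^0}^{3/5}\,\|G\|_{C^5}^{2/5},
$$
gives $\|G_\delta\|_{C^2}=O(\delta^{6/5})$. At a point with $s=0$, apply the operator $D_{\Sigma_0+\delta\Delta}$ in the variable $\Delta$. Since $F_\delta\in\cH$, equation \eqref{tangent} yields
$$
0=O(\delta^{6/5})+\delta\,\rho_\delta(0,y).
$$
Thus $\rho_\delta(0,y)\to0$.

A subsequence of $F_\delta$ therefore converges to a nonzero polynomial $F_0\in\cH$ that vanishes to second order on an open part of the hyperplane $\{\varphi_0=0\}$. Write $F_0=\varphi_0^kG$, where $k\ge2$ and $\varphi_0$ does not divide the polynomial $G$. Since $\nabla\varphi_0$ has rank two, some $D\in\cD$ satisfies $D(\nabla\varphi_0,\nabla\varphi_0)\ne0$. Modulo $\varphi_0^{k-1}$,
$$
DF_0\equiv k(k-1)\,D(\nabla\varphi_0,\nabla\varphi_0)\,\varphi_0^{k-2}G\not\equiv0 .
$$
This contradicts $F_0\in\cH$ and proves the claim.

\emph{Step 3: conclusion.} For each $u$, the Taylor polynomial of degree $m$ of $\Sigma\mapsto p_\Sigma(u)$ at $\Sigma_0$ belongs to $\cH$. On $\mathcal K_\pm$, the remainder has $L^1(du)$ norm at most $C\delta^{m+1}$. By Step 2, the two mixtures $\int p_\Sigma\,d\pi_\pm(\Sigma)$ are within $C\delta^{m+1}$ of each other in total variation.

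Given $\kappa>0$, take $m+1>3/\kappa$ and $\delta=T^{-\kappa/3}$. Draw the $\Sigma_t$ independently from $\pi_+$, or from $\pi_-$. For large $T$, every path lies in $\cB$ and satisfies $\pm c'b(\Sigma_t)\ge T^{-\kappa}$ at all dates. The total variation distance between the two laws of the sample is at most $CT\delta^{m+1}$. Hence
$$
\mathcal R_T(c,\kappa,\cB)\ge1-CT^{1-\kappa(m+1)/3}\to1 .\qedhere
$$
\end{proof}

\section*{References}
\begin{description}
\item[]{\sc Barsky, R.B., and Sims, E.R.} (2011) News shocks and business cycles. \textit{Journal of Monetary Economics} 58, 273--289.
\item[]{\sc Blanchard, O.J., and Quah, D.} (1989) The dynamic effects of aggregate demand and supply disturbances. \textit{American Economic Review} 79, 655--673.
\item[]{\sc Cai, T.T., and Low, M.G.} (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Annals of Statistics} 39, 1012--1041.
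\item[]{\sc Davis, K.B.} (1975) Mean square error properties of density estimates. \textit{Annals of Statistics} 3, 1025--1030.
\item[]{\sc Francis, N., Owyang, M.T., Roush, J.E., and DiCecio, R.} (2014) A flexible finite-horizon alternative to long-run restrictions with an application to technology shocks. \textit{Review of Economics and Statistics} 96, 638--647.
\item[]{\sc Giraitis, L., Kapetanios, G., and Yates, T.} (2018) Inference on multivariate heteroscedastic time varying random coefficient models. \textit{Journal of Time Series Analysis} 39, 129--149.
\item[]{\sc Goldsmith-Pinkham, P., Hull, P., and Koles\'ar, M.} (2024) Contamination bias in linear regressions. \textit{American Economic Review} 114, 4015--4051.
\item[]{\sc Graham, B.S., and Powell, J.L.} (2012) Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \textit{Econometrica} 80, 2105--2152.
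\item[]{\sc Jacod, J., and Rosenbaum, M.} (2013) Quarticity and other functionals of volatility: efficient estimation. \textit{Annals of Statistics} 41, 1462--1484.
\item[]{\sc Koles\'ar, M., and Plagborg-M{\o}ller, M.} (2025) Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.
\item[]{\sc Kolmogorov, A.N., and Rozanov, Y.A.} (1960) On strong mixing conditions for stationary Gaussian processes. \textit{Theory of Probability and Its Applications} 5, 204--208.
\item[]{\sc Le, D., Bariletto, N., Rinaldo, A., and Ho, N.} (2026) Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
\item[]{\sc Lepski, O., Nemirovski, A., and Spokoiny, V.} (1999) On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} 113, 221--253.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2020) Orthogonal impulse response analysis in presence of time-varying covariance. arXiv:2003.11188.
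\item[]{\sc Primiceri, G.E.} (2005) Time varying structural vector autoregressions and monetary policy. \textit{Review of Economic Studies} 72, 821--852.
\item[]{\sc Rambachan, A., and Shephard, N.} (2021) When do common time series estimands have nonparametric causal meaning? Working paper, Harvard University.
\item[]{\sc Rubio-Ram\'{\i}rez, J.F., Waggoner, D.F., and Zha, T.} (2010) Structural vector autoregressions: theory of identification and algorithms for inference. \textit{Review of Economic Studies} 77, 665--696.
\end{description}

\end{document}
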